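# LOCALLY Q-SUPERLINEAR VARIABLE METRIC ALGORITHMS FOR NONLINEAR PROGRAMS WITH AN INDEFINITE LAGRANGIAN HESSIAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Han's local theory of sequential quadratic programming has two gaps. Its theorem for the DFP update needs a positive definite Hessian of the Lagrangian, and it leaves open the rate of convergence for nonsymmetric updates. We treat both with one inequality between consecutive steps.

We use the ordinary BFGS or DFP formula with unit steps, and skip the update when the observed curvature does not exceed a power of the constraint residual. Under the strong second-order sufficient condition and uniqueness of the multiplier, the primal iterates converge locally and one-step Q-superlinearly from every symmetric positive definite starting matrix. All subproblems are strictly convex, although the Hessian may be indefinite and strict complementarity may fail. For BFGS, every primal-dual sequence converging to such a solution has a Q-superlinear primal rate, with no hypothesis on the generated matrices.

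We also answer Han's question on the nonsymmetric updates of Broyden and Pearson. Under his hypotheses, including a positive definite Hessian for Pearson's update, the primal iterates converge Q-superlinearly. The primal-dual iterates need not, even for a strictly convex quadratic program in three variables.

## 1. Introduction

We study the problem

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (i\in\mathcal I),\qquad g_i(x)=0\ \ (i\in\mathcal E),$$

where $x\in R^n$ and $\mathcal I,\mathcal E$ partition $\{1,\dots,m\}$. Let $L(x,u)=f(x)+u^Tg(x)$, let $z^*=(x^*,u^*)$ be a Kuhn-Tucker pair, and put $W=\nabla_{xx}L(z^*)$.

Near a nondegenerate unconstrained minimizer, the BFGS and DFP methods keep their matrices positive definite and converge Q-superlinearly. Han [13] carried the DFP method over to Problem P, assuming that $W$ is positive definite and that the starting matrix is close to $W$. At a constrained minimizer, however, second-order sufficiency controls $W$ only along the constraints. The secant data of the Lagrangian may then be incompatible with every positive definite matrix. This difficulty has shaped much of the later theory [3].

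We show that neither the update formula nor the secant data has to be changed. It suffices to replace the usual curvature test $y^Ts>0$ by $y^Ts>\theta v^{3/2}$, where $v$ is a constraint residual and $\theta>0$ is arbitrary. Locally, under strong second-order sufficiency and a unique multiplier, this gives one-step Q-superlinear convergence in $x$ from any symmetric positive definite starting matrix.

One might expect a skipped update to cost a slow step. The reason it does not is that the progress of step $k$ is governed by the single number
$$(s^{k+1})^T(B_k-W)s^k,$$
where $s^k$ is the step and $B_k$ is the symmetric matrix of the subproblem. This number is small if $B_k$ is accurate along *either* of the two steps. Accuracy along the next step therefore also controls the present one. The same observation applies to the nonsymmetric updates whose rate Han could not determine.

Section 2 gives the algorithm and discusses earlier work. Section 3 proves the inequality for consecutive steps. Section 4 contains the main results, Theorems 4.4 and 4.5. Section 5 settles the nonsymmetric case, and Section 6 describes the limits of the results.

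Vectors are columns, superscripts count iterations, and $\nabla g$ has columns $\nabla g_i$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive constants that are independent of the iteration and may change from line to line.

## 2. The algorithm

For a point $x$ and a square matrix $H$, let $Q(x,H)$ be the quadratic program

$$\min_s\ \nabla f(x)^Ts+\tfrac12s^THs\quad\text{s.t.}\quad g_i(x)+\nabla g_i(x)^Ts\le0\ (i\in\mathcal I),\quad g_i(x)+\nabla g_i(x)^Ts=0\ (i\in\mathcal E).$$

Write $B_k=\frac12(H_k+H_k^T)$ and $\ell^k=g(x^k)+\nabla g(x^k)^Ts^k$. A Kuhn-Tucker pair $(s^k,u^{k+1})$ of $Q(x^k,H_k)$ satisfies

$$\begin{gathered}\nabla_xL(x^k,u^{k+1})+B_ks^k=0,\qquad \ell^k_i=0\quad(i\in\mathcal E),\\ \ell_i^k\le0,\quad u_i^{k+1}\ge0,\quad u_i^{k+1}\ell_i^k=0\quad(i\in\mathcal I).\end{gathered}\tag{2.1}$$

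Let $A_k=\{i:\ell_i^k=0\}$ and $A_{-1}=\{1,\dots,m\}$.

**Algorithm**

*Step 1.* Choose $x^0$, a symmetric positive definite matrix $H_0$, and $\theta>0$. Let $k=0$.

*Step 2.* Compute a Kuhn-Tucker pair $(s^k,u^{k+1})$ of $Q(x^k,H_k)$. Stop if $s^k=0$.

*Step 3.* Put $x^{k+1}=x^k+s^k$, $z^{k+1}=(x^{k+1},u^{k+1})$, and
$$y^k=\nabla_xL(x^{k+1},u^{k+1})-\nabla_xL(x^k,u^{k+1}),\qquad v_k=\max_{i\in A_k\cap A_{k-1}}|g_i(x^k)|,$$
where an empty maximum is zero.

*Step 4.* If
$$(y^k)^Ts^k>\theta\,v_k^{3/2},\tag{2.2}$$
obtain $H_{k+1}$ by updating $H_k$ with $(s^k,y^k)$. Otherwise let $H_{k+1}=H_k$. Increase $k$ and return to Step 2. □

One of the following formulas is used throughout a run:

$$\bar H=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{y^Ts}\qquad\text{(BFGS)},$$

$$\bar H=\Big(I-\frac{ys^T}{y^Ts}\Big)H\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}\qquad\text{(DFP)}.$$

By (2.2), every $H_k$ is symmetric positive definite. The algorithm is invariant under affine changes of $x$. If the constraints are linear or absent, then $v_k=0$ for $k\ge1$, and (2.2) is the usual curvature test.

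Let $J=\mathcal E\cup\{i\in\mathcal I:u_i^*>0\}$. We use three assumptions.

**(A1)** The functions $f,g_i$ are twice continuously differentiable near $x^*$, and their second derivatives are Lipschitz continuous at $x^*$.

**(A2)** $d^TWd>0$ whenever $d\neq0$ and $\nabla g_i(x^*)^Td=0$ for all $i\in J$.

**(A3)** $u^*$ is the only multiplier at $x^*$.

Assumption (A2) is the strong second-order sufficient condition. Han's *Jacobian uniqueness condition* consists of linear independence of the active gradients, strict complementarity and second-order sufficiency. It implies (A2) and (A3). By Finsler's lemma, (A2) gives $\tau\ge0$ for which

$$G=W+\tau\sum_{i\in J}\nabla g_i(x^*)\nabla g_i(x^*)^T\tag{2.3}$$

is positive definite. This matrix appears only in the analysis.

Earlier work has dealt with an indefinite $W$ in three main ways.

Powell [18] damps the vector $y^k$. He proves an R-superlinear rate under the assumption that the iterates converge, together with conditions on the generated matrices.

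For equality constraints, Tapia [20] takes the secant data from an augmented Lagrangian with a sufficiently large penalty parameter. Byrd, Tapia and Zhang [9] choose this parameter adaptively. Without hypotheses on the matrices, they show that convergence implies an R-superlinear rate. Their Q-superlinear rate requires the parameter to exceed a threshold.

Reduced Hessian methods approximate only the tangential block of $W$. The idea of skipping the update when the step is not nearly tangential comes from this work, in particular from Nocedal and Overton [17]; see also [8]. Our test is a version of that idea. The rate obtained there is two-step Q-superlinear, and reduced Hessian iterations can fail to be one-step superlinear [6,21]. One-step rates have been recovered by approximating the cross term separately, with extra gradient evaluations or with conditions on how often updates occur [1,12].

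Boggs, Tolle and Wang [2] and Bonnans [4] characterize superlinear convergence by projected forms of the Dennis-Moré condition [10]. Such a condition must still be verified for each update. Explicit rates for the classical updates are known without constraints [19] and for convex problems with linear equality constraints [11]. We know of no earlier one-step theorem for the ordinary BFGS or DFP formula, applied to unaltered Lagrangian secant data, that covers nonlinear constraints with $W$ indefinite.

## 3. An inequality for consecutive steps

In this section we assume only (A1). The sequence is generated by Steps 2 and 3 with nonzero steps, and the matrices $H_k$ are arbitrary. Put

$$e^k=x^k-x^*,\qquad \omega_k=\|e^k\|+\|e^{k+1}\|+\|u^{k+1}-u^*\|,$$

$$d^k=\frac{s^k}{\|s^k\|},\qquad \rho_k=\frac{\|s^{k+1}\|}{\|s^k\|},\qquad q_k=(d^k)^TH_kd^k,\qquad \gamma_k=(d^{k+1})^T(B_k-W)d^k.$$

Note that $\|s^k\|\le\omega_k$. Fix a small $\bar\omega\in(0,1]$, which will be decreased a finite number of times. We call an index $k$ *local* if $\omega_k\le\bar\omega$ and either $k=0$ or $\omega_{k-1}\le\bar\omega$.

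**Lemma 3.1:** For every local index $k$,

$$\|y^k-Ws^k\|\le C\omega_k\|s^k\|,\tag{3.1}$$

$$\|g(x^{k+1})-\ell^k\|\le C\|s^k\|^2,\qquad v_{k+1}\le C\|s^k\|^2,\tag{3.2}$$

$$|\nabla g_i(x^*)^Ts^k|\le v_k+C\omega_k\|s^k\|\qquad(i\in J).\tag{3.3}$$

**Proof:** Taylor's theorem gives (3.1) and the first bound in (3.2). The second follows because $\ell_i^k=0$ on $A_k$.

For small $\bar\omega$, the multipliers of the inequalities in $J$ are positive in subproblem $k$, and also in subproblem $k-1$ if $k\geq1$. Hence $J\subset A_k\cap A_{k-1}$. For $i\in J$ we get $|\nabla g_i(x^k)^Ts^k|=|g_i(x^k)|\le v_k$, and (3.3) follows. □

**Lemma 3.2:** If $k$ and $k+1$ are local, then

$$q_{k+1}\rho_k^2\le(\gamma_k+C\omega_k)\rho_k+C(\omega_k+\omega_{k+1}).\tag{3.4}$$

**Proof:** Let $\Delta u=u^{k+2}-u^{k+1}$. By (2.1), $\nabla_xL(x^{k+1},u^{k+1})=y^k-B_ks^k$. Stationarity in subproblem $k+1$ therefore reads
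$$B_{k+1}s^{k+1}=B_ks^k-y^k-\nabla g(x^{k+1})\Delta u.$$
Complementarity gives
$$\Delta u^T(\ell^{k+1}-\ell^k)=-(u^{k+2})^T\ell^k-(u^{k+1})^T\ell^{k+1}\ge0.$$
Multiply the stationarity equation by $(s^{k+1})^T$ and use $\nabla g(x^{k+1})^Ts^{k+1}=\ell^{k+1}-g(x^{k+1})$. The result is
$$(s^{k+1})^TB_{k+1}s^{k+1}\le(s^{k+1})^T(B_ks^k-y^k)+\Delta u^T\big(g(x^{k+1})-\ell^k\big).$$
Now apply (3.1), (3.2) and $\|\Delta u\|\le\omega_k+\omega_{k+1}$, and divide by $\|s^k\|^2$. □

We shall use the following elementary fact. If $x^k\to x^*$ and $\rho_k\to0$, then $\|e^{k+1}\|\le\sum_{j>k}\|s^j\|=o(\|s^k\|)$. Consequently

$$\|e^k\|/\|s^k\|\to1,\qquad \|e^{k+1}\|/\|e^k\|=(1+o(1))\rho_k\to0.\tag{3.5}$$

Lemma 3.2 thus yields a one-sided scalar counterpart of the Dennis-Moré condition.

**Corollary 3.3:** Suppose that $z^k\to z^*$, that $\{H_k\}$ is bounded, and that $q_k\ge c>0$. Then $\{x^k\}$ converges Q-superlinearly if and only if
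$$\limsup_{k\to\infty}\ \frac{(s^{k+1})^T(B_k-W)s^k}{\|s^k\|^2}\le0.$$

**Proof:** The quotient equals $\gamma_k\rho_k$. If the condition holds, (3.4) gives $c\rho_k^2\le o(1)(1+\rho_k)$. So $\rho_k\to0$, and (3.5) applies. Conversely, Q-superlinear convergence implies $\rho_k\to0$, and $\gamma_k$ is bounded. □

## 4. Convergence theorems for the BFGS and DFP updates

Assume (A1) and (A2). By affine invariance we may choose coordinates in which $G=I$.

We measure matrices by the function of Byrd and Nocedal [7],
$$\psi(H)=\operatorname{tr}H-\ln\det H-n.$$
On symmetric positive definite matrices it is nonnegative, it has compact sublevel sets, and it satisfies $\|H\|\le2\psi(H)+2$. The first lemma is a quantitative form of their calculation.

**Lemma 4.1:** Let $H$ be symmetric positive definite, let $s\ne0$, and suppose $\|y-s\|\le\eta\|s\|$ with $\eta\le\frac12$. Put
$$d=s/\|s\|,\qquad q=d^THd,\qquad D=\|Hd\|^2/q-1-\ln q.$$
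Then $D\geq 0$, and with $\bar H$ the BFGS update,
$$\psi(\bar H)\le\psi(H)-D+3\eta^2,\qquad \|Hd-d\|^2\le4D(D+1),\qquad \frac1{\min(1,q)}\le\exp(1+D).$$

**Proof:** Let $\mu=y^Ts/\|s\|^2$, so that $|\mu-1|\le\eta$. Taking the trace of the update and using $\det\bar H=(\mu/q)\det H$, we obtain
$$\psi(\bar H)=\psi(H)-D+\frac{\|y\|^2}{y^Ts}-1-\ln\mu.$$
Here $\|y\|^2/y^Ts\le\mu+2\eta^2$ and $\mu-1-\ln\mu\le\eta^2$. This proves the first inequality.

With $t=\|Hd-qd\|$ we have
$$D=t^2/q+(q-1-\ln q),\qquad \|Hd-d\|^2=t^2+(q-1)^2.$$
Since $q-1-\ln q\ge(q-1)^2/(2\max(1,q))$, it follows that $D\ge0$ and $\|Hd-d\|^2\le2\max(1,q)D$. Also $D\ge q/2-1$, which gives the second inequality. The third follows from $D\ge\max(0,-1-\ln q)$. □

Let $U$ be the set of indices at which (2.2) holds, and let $\eta_k=\omega_k^{1/3}$. Define
$$\varepsilon_k=\|H_kd^k-d^k\|,\quad p_k=\min(1,q_k)\quad(k\in U);\qquad \varepsilon_k=0,\quad p_k=1\quad(k\notin U).$$
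The next lemma is the central step. It bounds every ratio $\rho_k$ by matrix errors measured only at the iterations where an update is made.

**Lemma 4.2:** (a) If $k\in U$ is local, then $\|y^k-s^k\|\le C\eta_k\|s^k\|$.

(b) If $k$ and $k+1$ are local, then
$$p_{k+1}\rho_k\le\varepsilon_k+\varepsilon_{k+1}+C(\eta_k+\eta_{k+1}).\tag{4.1}$$

The constants do not depend on the matrices $H_j$.

**Proof:** By (2.3), (3.1) and (3.3), every local index $j$ satisfies
$$\|y^j-s^j\|\le C(\omega_j\|s^j\|+v_j).\tag{4.2}$$
If $j\in U$, then $\theta v_j^{3/2}<(y^j)^Ts^j\le C\|s^j\|^2$. Thus $v_j\le C\|s^j\|^{4/3}\le C\eta_j\|s^j\|$, which proves (a). Combining (a) with (3.1), we find
$$\|(H_j-W)d^j\|\le\varepsilon_j+C\eta_j\qquad(j\in U\text{ local}).\tag{4.3}$$

To prove (b), suppose first that $k+1\notin U$. For small $\bar\omega$, (4.2) gives
$$\theta v_{k+1}^{3/2}\ge(y^{k+1})^Ts^{k+1}\ge\tfrac12\|s^{k+1}\|^2-Cv_{k+1}^2.$$
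By (3.2) it follows that
$$\|s^{k+1}\|\le C\|s^k\|^{3/2}.\tag{4.4}$$
Hence $\rho_k\le C\eta_k$, as required.

Now suppose that $k+1\in U$. If $k\in U$, then (4.3) gives $\gamma_k\le\varepsilon_k+C\eta_k$. If $k\notin U$, then $H_k=H_{k+1}$, and by symmetry and (4.3),
$$\gamma_k=(d^k)^T(H_{k+1}-W)d^{k+1}\le\varepsilon_{k+1}+C\eta_{k+1}.$$
In both cases (3.4) yields $p_{k+1}\rho_k^2\le a\rho_k+b$, where
$$a=\varepsilon_k+\varepsilon_{k+1}+C(\eta_k+\eta_{k+1}),\qquad b=C(\omega_k+\omega_{k+1}).$$
As $p_{k+1}\le1$, this implies $p_{k+1}\rho_k\le a+\sqrt b$, which is (4.1). □

Decrease $\bar\omega$ so that the factor $C\eta_k$ in part (a) is at most $\frac13$. For BFGS, put $\psi_k=\psi(H_k)$ and apply Lemma 4.1 to $(H_k,s^k,y^k)$. The inverse of the DFP update is the BFGS update of $H^{-1}$ with $s$ and $y$ interchanged. So for DFP, put $\psi_k=\psi(H_k^{-1})$ and apply the lemma to $(H_k^{-1},y^k,s^k)$.

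Let $D_k$ be the resulting value of $D$ when $k\in U$, and let $D_k=0$ otherwise. For both updates and all local $k$,
$$\psi_{k+1}\le\psi_k-D_k+C\eta_k.\tag{4.5}$$

We also need a stability estimate for the subproblem. It is of a standard kind (compare [4]), and we include the proof.

**Lemma 4.3:** Assume also (A3), and let $\mathcal B$ be a compact set of symmetric positive definite matrices. There are $r_0$ and $C$ such that the following holds for $H\in\mathcal B$ and $e=x-x^*$ with $\|e\|\le r_0$. The program $Q(x,H)$ has a Kuhn-Tucker pair, and every such pair $(s,u)$ satisfies
$$\|s\|+\|u-u^*\|\le C\|e\|,\qquad \|e\|\le C\|s\|.$$

**Proof:** Let $\mathcal K$ be the cone of vectors $u$ with $u_i\ge0$ for $i\in\mathcal I$ and $u_i=0$ when $g_i(x^*)<0$. By (A3), $u^*$ is the only solution in $\mathcal K$ of $\nabla g(x^*)(u-u^*)=0$. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. Hence
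$$\|u-u^*\|\le C\|\nabla g(x)(u-u^*)\|\qquad(u\in\mathcal K)\tag{4.6}$$
holds at $x=x^*$. After doubling $C$, it holds for all $x$ near $x^*$.

Delete from $Q(x,H)$ the constraints with $g_i(x^*)<0$. If the remaining program were infeasible, Farkas' lemma would give $0\ne w\in\mathcal K$ with $\nabla g(x)w=0$. Then $u=u^*+w$ would violate (4.6). So this program has a unique solution $s$. Any of its multipliers, extended by zeros, is a vector $u\in\mathcal K$ with
$$Hs+\nabla g(x)(u-u^*)=-\nabla_xL(x,u^*)=-We+O(\|e\|^2).\tag{4.7}$$
From (4.6) we obtain
$$\|u-u^*\|\le C(\|Hs\|+\|e\|),\tag{4.8}$$
with a constant independent of $H$.

Put $\bar e=e+s$ and $\ell=g(x)+\nabla g(x)^Ts$. Then
$$\ell-g(x^*)=\nabla g(x)^T\bar e+O(\|e\|^2),\qquad (u-u^*)^T(\ell-g(x^*))=-(u^*)^T\ell\ge0.$$
Multiplying (4.7) by $\bar e^T$ and using (4.8) gives
$$\bar e^T(Hs+We)\le C\|e\|^2(\|s\|+\|e\|).\tag{4.9}$$
Thus $s^THs\le C\|e\|(\|s\|+\|e\|)$, and so $\|s\|+\|u-u^*\|\le C\|e\|$. For small $e$ the deleted constraints hold strictly. The two programs therefore have the same Kuhn-Tucker pairs.

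For small $e$ we also have $\ell_i=0$ for $i\in J$, and hence $\nabla g_i(x^*)^T\bar e=O(\|e\|^2)$. By (2.3) and (4.9),
$$\|\bar e\|^2=\bar e^TG\bar e\le C\|e\|\|s\|+C\|e\|^3.$$
Since $\|e\|^2\le2\|\bar e\|^2+2\|s\|^2$ and $\|s\|\le C\|e\|$, we conclude that $\|e\|\le C\|s\|$. □

We can now prove the local theorem.

**Theorem 4.4:** Assume (A1)–(A3). Let $H_0$ be any symmetric positive definite matrix, let $\theta>0$, and use either the BFGS or the DFP update. There are $r,\Gamma,C>0$ such that, if $\|x^0-x^*\|\le r$, the algorithm is well defined and either stops at $z^*$ or generates an infinite sequence with the following properties.

(i) The sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.

(ii) The sequence $\{x^k\}$ converges Q-superlinearly to $x^*$. More precisely,
$$\sum_{k\ge0}\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\le\Gamma,\qquad \|x^k-x^*\|\le\Big(\frac\Gamma k\Big)^{k/2}\|x^0-x^*\|\quad(k\ge1).$$

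(iii) $\|u^{k+1}-u^*\|\le C\|x^k-x^*\|$ for all $k$.

**Proof:** Let $\mathcal B$ be the compact set on which $\psi(H)\le\psi_0+1$. For DFP, use $\psi(H^{-1})$ here. Take $r_0$ from Lemma 4.3. Choose $\bar\eta>0$ so that $\bar\eta^3\le\bar\omega$ and $C\bar\eta\le1$, where $C$ is the constant in (4.5). For small $r$ we prove by induction on $K$ that
$$\|e^j\|\le r_0\ \text{ and }\ H_j\in\mathcal B\quad(0\le j\le K),\qquad \sum_{j=0}^K\eta_j\le\bar\eta.\tag{4.10}$$
By Lemma 4.3, the first two conditions ensure that subproblems $0,\dots,K$ are solvable, so the sum is defined. The same lemma shows that a zero step occurs only at $z^*$. We may therefore assume that the steps are nonzero. None of the constants below depends on $K$ or $r$.

The case $K=0$ follows from $\omega_0\le C\|e^0\|$. Suppose (4.10) holds. Then the indices $0,\dots,K$ are local, and (4.5) gives
$$\psi_{K+1}+\sum_{j=0}^KD_j\le\psi_0+1.\tag{4.11}$$
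In particular $H_{K+1}\in\mathcal B$.

For BFGS, Lemma 4.1 and (4.11) give $\varepsilon_j^2\le CD_j$. For DFP and $j\in U$, let $\hat y=y^j/\|y^j\|$. Then
$$\varepsilon_j\le\|H_j\|\,\|H_j^{-1}\hat y-\hat y\|+(\|H_j\|+1)\|d^j-\hat y\|\le C\big(\sqrt{D_j}+\eta_j\big).$$
In either case $\sum_{j\le K}\varepsilon_j^2\le C$. The numbers $p_j$ are bounded away from zero because $H_j\in\mathcal B$. So (4.1) yields a constant $\Gamma_1$ with
$$\sum_{j<K}\rho_j^2\le\Gamma_1.\tag{4.12}$$
By the inequality between the arithmetic and geometric means,
$$\|s^j\|\le(\Gamma_1/j)^{j/2}\|s^0\|\qquad(1\le j\le K).$$

Lemma 4.3 gives $\|s^0\|\le Cr$ and $\omega_j\le C\|s^j\|$ for $j\le K$. Hence $\|e^{K+1}\|\le\omega_K\le Cr\le r_0$ for small $r$. Applying Lemma 4.3 at $x^{K+1}$ then gives $\omega_{K+1}\le C\omega_K$. Therefore
$$\sum_{j=0}^{K+1}\eta_j\le Cr^{1/3}\Big(1+\sum_{j\ge1}(\Gamma_1/j)^{j/6}\Big)\le\bar\eta$$
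for small $r$. This completes the induction.

Assertions (i) and (iii) follow from (4.10) and Lemma 4.3. That lemma also gives $\|e^{k+1}\|/\|e^k\|\le C\rho_k$. So (4.12) proves the first bound in (ii), and the inequality between the means proves the second. □

Theorem 4.4 ties the size of the neighborhood to $H_0$. It does not by itself exclude a slowly convergent sequence whose matrices degenerate. For BFGS, the next theorem excludes this.

**Theorem 4.5:** Assume (A1) and (A2). Suppose that the algorithm with the BFGS update, from any starting data allowed in Step 1, generates an infinite sequence with $z^k\to z^*$.

(i) Without any constraint qualification, $\|x^k-x^*\|^{1/k}\to0$.

(ii) If (A3) also holds, then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded and $\{x^k\}$ converges Q-superlinearly.

**Proof:** Discard finitely many iterations so that all the remaining indices are local, and count from there. Put $\Delta_K=\sum_{k\le K}D_k$. Since $\eta_k\to0$, (4.5) gives
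$$\psi_{K+1}+\Delta_K=o(K).$$
By Lemma 4.1, $\varepsilon_k\le2\sqrt{D_k}+2D_k$ and $1/p_k\le\exp(1+D_k)$. Multiply the inequalities (4.1) for $0\le k<K$. The inequality between the means and the Cauchy-Schwarz inequality give
$$\Big(\frac{\|s^K\|}{\|s^0\|}\Big)^{1/K}\le\exp\Big(1+\frac{\Delta_K}K\Big)\Big(4\sqrt{\frac{\Delta_K}K}+4\frac{\Delta_K}K+\frac CK\sum_{k\le K}\eta_k\Big).\tag{4.13}$$
The right side tends to zero. As $\|e^k\|\le\sum_{j\ge k}\|s^j\|$, this proves (i).

Assume (A3). For large $k$ we have $u^{k+1}\in\mathcal K$, so (4.6) and stationarity give, as in (4.8),
$$\|u^{k+1}-u^*\|\le C(\|H_k\|\|s^k\|+\|e^k\|).$$
Here $\|H_k\|\le2\psi_k+2=O(k)$. By (i) it follows that $\sum\eta_k<\infty$. Now (4.5) shows that $\{\psi_k\}$ is bounded and $\sum D_k<\infty$. Thus the matrices and their inverses are bounded, $\varepsilon_k\to0$, and $p_k$ is bounded away from zero. By (4.1), $\rho_k\to0$, and (3.5) completes the proof. □

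The same calculation makes the local BFGS rate explicit, in a form like that known for unconstrained problems [19].

**Corollary 4.6:** In the original coordinates, let $\|s\|_G=(s^TGs)^{1/2}$ and $\Psi=1+\psi(G^{-1/2}H_0G^{-1/2})$. Under the hypotheses of Theorem 4.4, with $r$ small enough, the BFGS steps satisfy
$$\|s^k\|_G\le\Big(67\sqrt{\Psi/k}\Big)^k\|s^0\|_G\qquad(k\ge\Psi).$$

**Proof:** By (4.11), $\Delta_k\le\Psi$. For small $r$, the quantity $C\sum\eta_j$ in (4.13) is at most $1$. For $k\ge\Psi$, the right side of (4.13) is therefore at most $9\exp(2)\sqrt{\Psi/k}$. □

## 5. Nonsymmetric updates

We now return to Han's algorithm in its original form, with $\mathcal E=\emptyset$. It starts from a pair $z^0$ and a matrix $H_0$. It takes the Kuhn-Tucker pair of the subproblem for which $z^{k+1}$ is closest to $z^k$, and it updates at every iteration. We consider
$$H_{k+1}=H_k+\frac{(y^k-H_ks^k)(a^k)^T}{(a^k)^Ts^k},\tag{5.1}$$
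with $a^k=s^k$ (Broyden) or $a^k=y^k$ (Pearson).

In [13, Section 5], Han reports local Q-linear convergence for these updates and leaves their Q-superlinear convergence open. The obstacle is that (5.1) corrects $H_ks^k$, whereas the subproblem also involves $H_k^Ts^k$.

We use his one-step estimate [13, Theorem 3.5]. Under (A1) and the Jacobian uniqueness condition, there are $r_1,\delta_1>0$ such that $\|z^k-z^*\|\le r_1$ and $\|H_k-W\|\le\delta_1$ imply that $z^{k+1}$ exists and
$$\|z^{k+1}-z^*\|\le\tfrac12\|z^k-z^*\|.\tag{5.2}$$

**Theorem 5.1:** Assume (A1) and the Jacobian uniqueness condition. For Pearson's update, assume also that $W$ is positive definite. If $(z^0,H_0)$ is close enough to $(z^*,W)$, then Han's algorithm with (5.1) either stops at $z^*$ or converges to $z^*$ with
$$\sum_k\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}<\infty.$$
In particular, $\{x^k\}$ converges Q-superlinearly. Moreover, $\|z^{k+2}-z^*\|=o(\|z^k-z^*\|)$.

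**Proof:** A zero step gives a Kuhn-Tucker pair of P, and $z^*$ is the only one nearby. So assume that the steps are nonzero.

We begin with the bounded deterioration argument of [5]. Let $M=I$ for Broyden's update and $M=W^{-1/2}$ for Pearson's. Put $E_k=M(H_k-W)M$ and $\tilde d^k=M^{-1}s^k/\|M^{-1}s^k\|$. By (3.1), $Ma^k=M^{-1}s^k+O(\omega_k\|s^k\|)$. As long as $\|H_k-W\|\le\delta_1$ and $\omega_k$ is small, (5.1) therefore gives
$$E_{k+1}=E_k\big(I-\tilde d^k(\tilde d^k)^T\big)+O(\omega_k),$$
and hence
$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\tilde d^k\|^2+C\omega_k.\tag{5.3}$$

Let $\lambda$ be the least eigenvalue of $G$. For starting data close enough to $(z^*,W)$, induction with (5.2) and (5.3) shows that
$$\omega_k\le C2^{-k}\|z^0-z^*\|,\qquad \|H_k-W\|\le\min(\delta_1,\lambda/4)$$
for all $k$. Put $\zeta_k=\|(H_k-W)d^k\|$. Summing (5.3) gives $\sum\zeta_k^2<\infty$. From (5.1) and (3.1) we have $\|H_{k+1}-H_k\|\le C(\zeta_k+\omega_k)$.

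The transposed half of $B_k$ is now controlled by the next step:
$$\gamma_k=\tfrac12(d^{k+1})^T(H_k-W)d^k+\tfrac12(d^k)^T(H_k-W)d^{k+1}\le C(\zeta_k+\zeta_{k+1}+\omega_k).$$
By (2.3), (3.2) and (3.3), we also have
$$q_{k+1}\rho_k^2\ge\tfrac\lambda2\rho_k^2-C\|s^k\|^2.$$
Inserting these two bounds in (3.4) yields
$$\rho_k^2\le C(\zeta_k^2+\zeta_{k+1}^2+\omega_k+\omega_{k+1}).$$
Thus $\sum\rho_k^2<\infty$, and (3.5) proves the assertion about $\{x^k\}$.

Finally, (4.6) and stationarity give $\|z^{k+1}-z^*\|\le C\|e^k\|$ for large $k$. Hence $\|z^{k+2}-z^*\|\le C\|e^{k+1}\|=o(\|e^k\|)$. □

Han's theorems for symmetric updates give a one-step rate for the pairs $z^k$. That conclusion is false for (5.1).

**Theorem 5.2:** Consider the problem
$$\text{minimize }\tfrac12\|x\|^2-x_3\quad\text{subject to }x_3\le0\qquad(x\in R^3),$$
for which $z^*=(0,1)$ and $W=I$. Arbitrarily close to $(z^*,W)$ there are starting data $(z^0,H_0)$, with $H_0$ symmetric positive definite, for which both updates (5.1) give an infinite sequence $z^k\to z^*$ with
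$$\limsup_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}>0.$$

**Proof:** Here $y^k=s^k$, so the two updates coincide. Each multiplies $H_k-I$ on the right by an orthogonal projector, so $\|H_k-I\|$ does not increase. Write
$$x^k=(\xi^k,0),\qquad H_k-I=\begin{pmatrix}F_k&w\\(h^k)^T&0\end{pmatrix},\qquad S_k=\tfrac12(F_k+F_k^T),$$
where $F_k$ is $2\times2$. If $\xi^0$ and $H_0-I$ are small, all subproblems are strictly convex and the constraint stays active. The steps are $s^k=(\sigma^k,0)$, and
$$\begin{gathered}(I+S_k)\sigma^k=-\xi^k,\qquad \xi^{k+1}=-S_k\sigma^k,\qquad u^{k+1}-1=-\tfrac12(w+h^k)^T\sigma^k,\\ F_{k+1}=F_kP_k,\qquad h^{k+1}=P_kh^k.\end{gathered}\tag{5.4}$$
Here $P_k$ projects onto the line orthogonal to $\sigma^k$. The column $w$ never changes, and it affects only the multipliers. By (5.4), $z^k\to z^*$.

*A recurrence for the slopes.* Suppose that $\sigma^k$ is parallel to $(1,m_k)$ and
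$$F_k=t_k\begin{pmatrix}-m_{k-1}&1\\0&0\end{pmatrix},\qquad t_k\neq0.\tag{5.5}$$
Then $F_{k+1}$ has the same form, and
$$t_{k+1}=t_k\frac{1+m_{k-1}m_k}{1+m_k^2},\qquad S_k\begin{pmatrix}1\\m_k\end{pmatrix}=\frac{t_k}2\begin{pmatrix}m_k-2m_{k-1}\\1\end{pmatrix}.\tag{5.6}$$
So $m_{k+1}$ is the slope of the vector $(I+S_{k+1})^{-1}(m_k-2m_{k-1},1)^T$. This defines a map
$$\Phi:(m_{k-1},m_k,t_k)\mapsto(m_k,m_{k+1},t_{k+1}),$$
which is analytic near every point with $t_k=0$ and $m_k\neq2m_{k-1}$. The plane $t=0$ is invariant, and on it $m_{k+1}=1/(m_k-2m_{k-1})$.

*A cycle of length four.* Choose $\alpha>\beta>0$ with $\alpha^2+\beta^2=1$ and $\alpha^2-\beta^2=\alpha\beta$. Then
$$\alpha^2\beta^2=\tfrac15,\qquad 2\alpha^2-\alpha\beta=\alpha\beta+2\beta^2=1.$$
Hence $\alpha,\beta,-\alpha,-\beta$ is a cycle of slopes on the plane $t=0$, and $(\alpha,\beta,0)$ is a fixed point of $\Phi^4$.

The derivative of $\Phi^2$ along either half of the cycle is block triangular. Its entry in the $t$ direction is
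$$\frac{1-\alpha^2\beta^2}{(1+\alpha^2)(1+\beta^2)}=\frac4{11}.$$
Its block in the slopes is
$$\begin{pmatrix}0&1\\2\beta^2&-\beta^2\end{pmatrix}\begin{pmatrix}0&1\\2\alpha^2&-\alpha^2\end{pmatrix},$$
with trace $11/5$ and determinant $4/5$. The eigenvalues $(11\pm\sqrt{41})/10$ of this block both exceed $4/11$. Thus $(4/11)^2$ is a simple eigenvalue of the derivative of $\Phi^4$, and its eigenvector has a nonzero $t$ component.

We apply the strong stable manifold theorem [15] in the following form. Suppose that the derivative of an analytic local diffeomorphism at a fixed point has a simple eigenvalue whose modulus is less than one and less than that of every other eigenvalue. Then there is a forward invariant $C^1$ curve, tangent to the corresponding eigenvector, whose points converge to the fixed point.

Starting on this curve, we obtain orbits of $\Phi$ with $t_0\neq0$ arbitrarily small such that
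$$0\ne t_k\to0,\qquad m_{4j}=\beta+O(|t_{4j}|),\qquad m_{4j+1}\to-\alpha.\tag{5.7}$$

*A symmetric start.* Fix such an orbit. Let $\hat F$ be the matrix (5.5) for $k=0$, and let $\hat S$ be its symmetric part. Put $\sigma=(1,m_0)$ and $\nu=(-m_0,1)$. Define the actual block $F_0$ by
$$F_0\nu=\hat F\nu,\qquad F_0\sigma=\chi\hat S\sigma,\qquad \chi=\frac{\sigma^T\hat F\nu}{\nu^T\hat S\sigma}.$$
This choice of $\chi$ makes $F_0$ symmetric. As $t_0\to0$, $\chi$ tends to $2(1+\alpha\beta)/(1+\beta/\alpha)\neq0$, so $F_0=O(|t_0|)$.

For small $\delta>0$, take
$$\xi^0=-\delta(I+F_0)\sigma,\qquad u^0=1,\qquad h^0=w=\delta(-\beta,1).$$
Then $H_0$ is symmetric, and the data are as close to $(z^*,W)$ as we wish. Moreover $F_1=\hat FP_0$, and $\xi^1$ is a nonzero multiple of $\hat S\sigma$. So the iteration follows the chosen orbit for all $k\ge1$.

*The multipliers.* For $k\ge1$, the vector $h^k$ and the first row of $F_k$ lie on the same line and undergo the same projections. Hence $\|h^k\|=O(|t_k|)$. By (5.6), $\|\xi^{k+1}\|\ge c|t_k|\|\sigma^k\|>0$.

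Let $k=4j$ be large. From (5.4) and (5.7),
$$|u^{k+1}-1|\le C|t_k|\|\sigma^k\|\le C\|\xi^{k+1}\|,$$
so $\|z^{k+1}-z^*\|\le C\|\xi^{k+1}\|$. On the other hand, $m_{k+1}$ tends to $-\alpha\neq\beta$, and $h^{k+1}\to0$. Therefore
$$|u^{k+2}-1|\ge c\|\sigma^{k+1}\|\ge c\|\xi^{k+1}\|.$$
The ratio $\|z^{k+2}-z^*\|/\|z^{k+1}-z^*\|$ is thus bounded away from zero along $k=4j$. □

## 6. Comments

(1) Near the solution, (4.4) shows that an update after the first iteration is skipped only when the step length has just fallen with order at least $3/2$. The exponent in (2.2) may be replaced by any $p\in(1,2)$. The proofs are the same with $\eta_k=\omega_k^a$, where $a=\min(2/p-1,\,p-1)$.

(2) Theorem 5.1 needs more than a nonsingular Kuhn-Tucker Jacobian. Take $m=0$, $f(x)=x_1x_2$, a nonzero $x^0$ on the first axis, and
$$H_0=\begin{pmatrix}0&1+2\delta\\1&0\end{pmatrix},\qquad\delta>0.$$
Broyden's update never changes this matrix, and $x^{k+1}=\delta x^k/(1+\delta)$. Convergence to the saddle point is therefore only linear.

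(3) Our theorems concern unit steps. Theorem 4.5 allows any positive definite update and any line search during finitely many iterations, since its starting data are arbitrary. We have not proved global convergence, nor that the exact penalty line search of [14] eventually accepts unit steps. We have not tested the algorithm numerically.

(4) The one-step rate in Section 4 is for $\{x^k\}$. For $\{z^k\}$, Theorem 4.4 gives a two-step Q-superlinear rate. We do not know whether (A2) can be weakened to positivity of $W$ on the critical cone when strict complementarity fails. We make no claim about BFGS or DFP updating at every iteration when $W$ is indefinite.

## References

1. BIEGLER, L. T., NOCEDAL, J. and SCHMID, C.: A reduced Hessian method for large-scale constrained optimization, SIAM J. Optim. 5, 314–347 (1995).
2. BOGGS, P. T., TOLLE, J. W. and WANG, P.: On the local convergence of quasi-Newton methods for constrained optimization, SIAM J. Control Optim. 20, 161–171 (1982).
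3. BOGGS, P. T. and TOLLE, J. W.: Sequential quadratic programming, Acta Numerica 4, 1–51 (1995).
4. BONNANS, J. F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29, 161–186 (1994).
5. BROYDEN, C. G., DENNIS, J. E. and MORÉ, J. J.: On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12, 223–245 (1973).
6. BYRD, R. H.: An example of irregular convergence in some constrained optimization methods that use the projected Hessian, Math. Programming 32, 232–237 (1985).
7. BYRD, R. H. and NOCEDAL, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26, 727–739 (1989).
8. BYRD, R. H. and NOCEDAL, J.: An analysis of reduced Hessian methods for constrained optimization, Math. Programming 49, 285–323 (1991).
9. BYRD, R. H., TAPIA, R. A. and ZHANG, Y.: An SQP augmented Lagrangian BFGS algorithm for constrained optimization, SIAM J. Optim. 2, 210–241 (1992).
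10. DENNIS, J. E. and MORÉ, J. J.: A characterization of superlinear convergence and its application to quasi-Newton methods, Math. Comp. 28, 549–560 (1974).
11. Global complexity of quasi-Newton method for linear equality constrained problem, preprint, arXiv:2612.40203.
12. GURWITZ, C.: Local convergence of a two-piece update of a projected Hessian matrix, SIAM J. Optim. 4, 461–485 (1994).
13. HAN, S.-P.: Superlinearly convergent variable metric algorithms for general nonlinear programming problems, Technical Report 75-233, Cornell University (1975); Math. Programming 11, 263–282 (1976). Section and theorem numbers refer to the report.
14. HAN, S.-P.: A globally convergent method for nonlinear programming, J. Optim. Theory Appl. 22, 297–309 (1977).
15. HIRSCH, M. W., PUGH, C. C. and SHUB, M.: Invariant Manifolds, Lecture Notes in Mathematics 583, Springer (1977).
16. HOFFMAN, A. J.: On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49, 263–265 (1952).
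17. NOCEDAL, J. and OVERTON, M. L.: Projected Hessian updating algorithms for nonlinearly constrained optimization, SIAM J. Numer. Anal. 22, 821–850 (1985).
18. POWELL, M. J. D.: The convergence of variable metric methods for nonlinearly constrained optimization calculations, in: Nonlinear Programming 3, ed. O. L. Mangasarian, R. R. Meyer and S. M. Robinson, Academic Press, 27–63 (1978).
19. RODOMANOV, A. and NESTEROV, Yu.: Rates of superlinear convergence for classical quasi-Newton methods, Math. Programming 194, 159–190 (2022).
20. TAPIA, R.: On secant updates for use in general constrained optimization, Math. Comp. 51, 181–202 (1988).
21. YUAN, Y.: An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, Math. Programming 32, 224–231 (1985).
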